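# No L\* for Regular Expressions: A Tight Exponential Bound for Synthesis from Queries and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Regex synthesizers often over-generalize, and the usual remedy is better examples: mined hard negatives, questions to the user, or counterexamples to each guess. For deterministic automata this remedy always works, by Angluin's L\* algorithm. We prove that it fails for regular expressions and nondeterministic automata, with no complexity assumption and no limit on computation. Whenever $\alpha+\beta<1$, polynomial-size regexes over binary words of length $N$ cannot be learned with $2^{N^\alpha}$ membership and equivalence queries and hypotheses of size $2^{N^\beta}$. The targets use only union and concatenation, while the hypotheses may be any regexes, automata or context-free grammars. The threshold is sharp, since learning is possible whenever $\alpha+\beta>1$. We also show that a synthesizer with concise outputs can need $2^{N^{1-\varepsilon}}$ examples, even when someone who knows the target selects them.

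## 1 Introduction

Regular expressions (regexes) are often easier to illustrate than to write. Programming-by-Example systems therefore take positive and negative strings and search for a concise regex that fits them. The ReSyn framework [Kim et al., 2026] does so by splitting the examples recursively along unions and concatenations. Its authors identify two obstacles. Finding a concise regex is NP-hard. Moreover, a wrong regex can pass its tests because the negative examples miss the relevant cases, and they propose mining harder negatives as future work.

The second obstacle concerns information rather than running time. Suppose that search were free and that examples could be chosen perfectly. Would polynomially many examples then lead a synthesizer to the intended regex?

The standard model for this question is the minimally adequate teacher [Angluin, 1987]. The learner may ask for the label of any word, and it receives a counterexample to every wrong hypothesis. Deterministic finite automata (DFAs) are learnable in this model. For regexes and nondeterministic finite automata (NFAs), the lower bounds known to us concern running time and rest on unproved assumptions (Table 1). They leave open whether a sufficiently powerful synthesizer needs only a short interaction.

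| Targets | Queries | Result | Assumption | Source |
|---|---|---|---|---|
| DFAs | both kinds | polynomial time | none | Angluin, 1987 |
| DFAs, NFAs | equivalence only | superpolynomially many queries | none | Angluin, 1990 |
| NFAs | both kinds | superpolynomial time | cryptographic | Angluin and Kharitonov, 1995 |
| Regexes | both kinds | superpolynomial time | cryptographic | Attias et al., 2025 |
| **Regexes, NFAs** | **both kinds** | **$2^{N^{1-\varepsilon}}$ queries** | **none** | **this paper** |

*Table 1: Exact learning with membership and equivalence queries. Query bounds are for hypotheses of polynomial size, and $N$ is the word length.*

We show that no such synthesizer exists. Our contributions are the following:

- We construct a language of binary words of length $N$ that needs regexes of size $2^{N^\beta}$, although any $2^{N^\alpha}$ of its labeled examples fit a regex of polynomial size. This holds whenever $\alpha+\beta<1$ (Theorem 1).
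- We deduce that regexes and NFAs cannot be learned with polynomially many queries of polynomial size (Theorem 2). We show that $\alpha+\beta=1$ is the exact threshold (Theorem 3).
- We show that the barrier persists for concise synthesizers when the examples are chosen with full knowledge of the target (Theorem 4).

## 2 Related Work

Earlier negative results limit either the time available to a learner or the information that reaches it. Ours is of the second kind.

**Computational Hardness of Regex Synthesis.** Finding a smallest consistent regex is NP-hard [Angluin, 1978], as is the positive-only problem of Kim et al. [2026]. Under cryptographic assumptions, membership queries do not suffice for efficient prediction of NFAs [Angluin and Kharitonov, 1995] or regexes [Attias et al., 2025]. The last two results allow approximate hypotheses of any form, but they do not constrain a learner with unlimited computation.

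**Queries, Certificates and Informative Examples.** Practical systems question the user [Ferreira et al., 2021] or model how informative examples are chosen [Vaduguru et al., 2024]. Angluin [1990] introduced approximate fingerprints to bound learners that have only equivalence queries. Hellerstein et al. [1996] characterized learnability with both kinds of queries by *polynomial certificates*: if a language needs a very large representation, then a small sample must already exclude all small ones. Our Theorem 2 follows from Theorem 1 by their type of adversary argument. De la Higuera [1997] showed that characteristic samples for NFAs can require superpolynomially long words. Our words are short, and it is their number that must be large. Our upper bound adapts the sampled-majority method of Bshouty et al. [1996], which Hellerstein et al. [2012] used in a similar trade-off for DNF formulas without membership queries.

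**Sources of the Construction.** The geometric part follows graphs with small vector chromatic number and large chromatic number [Feige et al., 2004], together with thresholded random projections [Karger et al., 1998]. We turn a promise into a total language with cheat sheets [Aaronson et al., 2016], shared by exclusive-or as in Anshu et al. [2016]. We also use repeated inputs [Pitt and Warmuth, 1990], nondeterministic acceptance of malformed words [Angluin and Kharitonov, 1995], and carry-save addition [Paterson et al., 1992]. The subtree-exchange argument for grammars is standard; see Filmus [2011].

**Positioning of Our Work.** Membership queries force an adversary to commit to a label for every word. The new step is to produce one total language that is hard to represent, yet has no small sample exposing this fact. To obtain the exact threshold, we do not store the cells of the cheat sheet separately. We derive all of them from one string through a linear extractor.

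## 3 Proposed Method

We first fix the learning model. We then build the hard language in three stages and state its properties. Complete proofs of the three lemmas are in the appendices.

**Definitions and Notation.** The alphabet is $\Sigma=\{0,1\}$, and logarithms are binary. Regexes are built from symbols, the empty word $\lambda$ and $\emptyset$ by union, concatenation and star. As in Kim et al. [2026], the *cost* $c_E(R)$ counts the symbol occurrences in $R$. We call a regex *star-free* if its only operators are union and concatenation. The *density* of a subset of a finite set is its probability under the uniform distribution.

A *hypothesis* is a regex, an NFA or a context-free grammar. Its *size* is its cost, its number of states or the total length of its rules, respectively. Let $\mathcal C_{N,c}$ be the class of subsets of $\Sigma^N$ that have a star-free regex of cost at most $N^c$.

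A *membership query* returns the target's label for one word. An *equivalence query* submits a hypothesis. If the hypothesis describes the target, the learner succeeds. Otherwise the teacher returns a word on which the two differ. A *$(t,h)$-learner* asks at most $t$ queries and submits hypotheses of size at most $h$. It knows $N$ and $c$, may be randomized, and has unlimited computation.

**Three-Stage Construction of the Hard Language.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Choose $\gamma$ with $\alpha+\beta<\gamma<1$, and then $\delta>0$ with $\gamma(1+\delta)^2<1$. Implicit constants depend only on these four numbers, and $N$ is sufficiently large throughout. Put

$$
n=\lfloor N^\gamma\rfloor,\qquad \Delta=\lceil 2N^\beta\rceil,\qquad m=\lceil n^{1+\delta}\rceil,\qquad P=\lceil n^{1+\delta/2}\rceil .
$$

Let $q$ be the power of two in $[n,2n)$. Let $\rho=4q^2\Delta$, and let $b$ be the integer with $\rho<2^b\le 2\rho$. Note that $\Delta=o(n)$ and $b=O(\log n)$.

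We use Trevisan's extractor in its strong form.

**Fact 1** [Trevisan, 2001; Raz et al., 2002]. *Fix $\eta>0$. For all large $m$ and $P\le m^{1-\eta}$, there are $k=O_\eta(\log m)$ and linear maps $E_\ell:\mathbb F_2^m\to\mathbb F_2^P$, indexed by $\ell\in\{0,1\}^k$, with the following property. If $u$ is uniform on a set of at least $2^{m/2}$ vectors and $\ell$ is independent and uniform, then $(\ell,E_\ell(u))$ is within statistical distance $1/10$ of uniform.*

The maps are linear because each output bit is a coordinate, selected by $\ell$, of the encoding of $u$ under a linear code. Fix such maps for our $m$ and $P$. Then $k=O(\log n)$ and $knb\le P$.

*Stage 1: Addresses.* For $z\in\mathbb Z_q$, let $|z|$ be its distance from $0$ on the cycle $\mathbb Z_q$. For $z\in\mathbb Z_q^{kn}$, let $\|z\|^2=\sum_i|z_i|^2$. Divide the $kn$ coordinates into groups $I_1,\dots,I_k$ of size $n$. An *address* $\ell\in\{0,1\}^k$ determines the vector $\sigma_\ell$ that equals $\ell_j\,q/2$ on every coordinate of $I_j$. Informally, a pair $(x,y)$ has address $\ell$ if $x+\sigma_\ell$ is close to $y$. Most pairs have no address.

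*Stage 2: Cells.* A *record* is an element of $\mathcal A=\mathbb Z_q^{kn}\times\mathbb F_2^m$. For a pair of records $((x,u),(y,v))$, *cell $\ell$* is the string $E_\ell(u)\oplus E_\ell(v)$. Read its first $knb$ bits as $b$-bit integers $p_1,\dots,p_{kn}$, and put $p_0=0$. The cell is *valid* if the integer equations

$$
p_i=p_{i-1}+\bigl|(x+\sigma_\ell-y)_i\bigr|^2\qquad(1\le i\le kn) \tag{1}
$$

all hold. Since $p_{kn}<2^b$,

$$
\text{cell }\ell\text{ is valid}\ \Longrightarrow\ \|x+\sigma_\ell-y\|^2\le 2\rho . \tag{2}
$$

The pair is *forbidden* if some cell is valid, and *allowed* otherwise.

*Stage 3: Words.* The *fields* of a record $a$ are its $kn$ residues, written in binary, and its $m$ bits. The encoding $\langle a\rangle$ lists these fields in a fixed order with repetitions, each at least once. Appendix C.2 specifies the order and shows that the encoding has length $\Lambda=O(n^{(1+\delta)^2}\log^3 n)\le N/4$.

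Cut a word of length $N$ into four *blocks* $w_1,w_2,w_3,w_4$ of length $\Lambda$, followed by padding. The word is *bad* if $(w_1,w_3)$ or $(w_2,w_4)$ equals $(\langle a\rangle,\langle a'\rangle)$ for some forbidden pair $(a,a')$. The hard language is

$$
L_N=\{w\in\Sigma^N : w\text{ is not bad}\}.
$$

**Hardness That No Small Sample Reveals.** A hypothesis for $L_N$ must confirm that every cell is invalid. The first two lemmas show that doing this exactly is expensive.

**Lemma 1.** *At least half of all pairs of records are allowed. However, if $A,B\subseteq\mathcal A$ both have density at least $2^{2-\Delta}$, then $A\times B$ contains a forbidden pair.*

*Proof (Sketch).* By concentration of measure, two large sets contain a pair with any prescribed address. By Fact 1, some address has a cell that can still take every value, including a valid one. See Appendix A. ∎

**Lemma 2.** *Every hypothesis that agrees with $L_N$ on $\Sigma^N$ has size greater than $2^{N^\beta}$.*

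*Proof (Sketch).* Exchanging subtrees in a small grammar yields a large product $A\times B$ of allowed pairs. See Appendix B. ∎

A hypothesis that tolerates rare errors has an easier task. It can estimate the address and inspect only that cell.

**Lemma 3.** *There is a random star-free regex $R$ of cost $N^{O(1)}$ such that always $L_N\subseteq L(R)\subseteq\Sigma^N$, and each bad word lies in $L(R)$ with probability at most $2^{-2N^\alpha}$.*

*Proof (Sketch).* Signs of random sums recover the address with error probability $e^{-\Omega(n/\Delta)}$. The regex then guesses one violated equation in (1). On an allowed pair every cell is invalid, so it does not matter which address is computed. See Appendix C. ∎

Lemmas 2 and 3 give our main result.

**Theorem 1.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There is a constant $c$ such that, for all large $N$, some language $L_N\subseteq\Sigma^N$ has the following properties.*

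1. *No regex, NFA or context-free grammar of size at most $2^{N^\beta}$ agrees with $L_N$ on $\Sigma^N$.*
2. *There is a random star-free regex $R$ of cost at most $N^c$, with $L_N\subseteq L(R)\subseteq\Sigma^N$, that agrees with $L_N$ on any fixed set of at most $2^{N^\alpha}$ words with probability at least $1-2^{-N^\alpha}$.*

*In particular, neither regexes nor NFAs have polynomial certificates.*

*Proof.* Part 1 is Lemma 2. Part 2 follows from Lemma 3 by a union bound. ∎

## 4 Results and Analysis

We apply Theorem 1 to three research questions (RQs):

- **RQ1:** Can interaction make regex synthesis exact with few examples?
- **RQ2:** Is the resulting bound optimal?
- **RQ3:** Can an ideal miner of hard negatives do better?

### RQ1: Limits of Interaction

**Theorem 2.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There is a constant $c$ such that the following holds for all large $N$. For every $(2^{N^\alpha},2^{N^\beta})$-learner, there are a target in $\mathcal C_{N,c}$ and a correct teacher against which it succeeds with probability at most $2^{-N^\alpha}$.*

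*Proof.* Take $L_N$ and $R$ from Theorem 1, and let the target be $L(R)$. For each hypothesis $H$ of size at most $2^{N^\beta}$, fix a word $w_H\in\Sigma^N$ on which $H$ and $L_N$ differ. The teacher answers all queries correctly, and returns $w_H$ whenever it is a counterexample to $H$.

Fix the learner's random choices. Run it, within its budget, against an imaginary teacher who labels words by $L_N$ and always returns $w_H$. This run does not depend on $R$, never succeeds, and involves at most $2^{N^\alpha}$ words. With probability at least $1-2^{-N^\alpha}$, the regex $R$ agrees with $L_N$ on all these words. In that case the real run is identical to the imaginary one. Averaging over the learner's choices and then fixing $R$ proves the claim. ∎

In these failing runs, every counterexample has length $N$. The theorem therefore also excludes learners whose query count and hypothesis size are polynomial in the target size and the longest counterexample seen so far. A regex of cost $s$ has an NFA with $s+1$ states, so the same conclusion holds for NFA targets. Hence neither class has a polynomial-time analogue of L\*, even if P = NP.

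### RQ2: Optimality of the Bound

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$. For every $c$ and all large $N$, some deterministic $(2^{N^\alpha},2^{N^\beta})$-learner succeeds on every target in $\mathcal C_{N,c}$. It asks only equivalence queries, with star-free regexes as hypotheses. The same holds when the targets are the subsets of $\Sigma^N$ accepted by NFAs with at most $N^c$ states.*

*Proof.* In both cases every target has an NFA with at most $s=N^c+1$ states, so there are $2^{N^{O(1)}}$ targets. Let $V$ be the set of targets consistent with the answers so far, and let $\theta=2^{-N^\alpha/2}$. Call $w\in\Sigma^N$ *lopsided* if less than a $\theta$ fraction of $V$ gives it the minority label.

Let $\kappa$ be the least odd integer that is at least $8N^{1-\alpha}$, and draw $\kappa$ members of $V$ independently. On a lopsided word, their majority differs from the majority of $V$ with probability at most $2^\kappa\theta^{\kappa/2}<2^{-N}$. So some choice agrees with the majority of $V$ on every lopsided word. Submit its majority language.

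Any counterexample has length $N$. If it is lopsided, it removes at least half of $V$. Otherwise it removes at least a $\theta$ fraction. Hence $\theta^{-1}N^{O(1)}\le 2^{N^\alpha}$ queries suffice.

It remains to write the hypothesis as a regex. The majority language is a union of at most $2^\kappa$ intersections of the chosen languages, so it has an NFA with $S\le(2s)^\kappa$ states. Describe the words of length $j$ leading from state $e$ to state $e'$ by

$$
R_{e,e',j}=\bigcup_{e''}R_{e,e'',\lfloor j/2\rfloor}\,R_{e'',e',\lceil j/2\rceil},
$$

with cost at most $2$ when $j=1$. The union over initial and final states at $j=N$ costs at most

$$
2S^2(2S)^{\lceil\log N\rceil}=2^{O(N^{1-\alpha}\log^2N)}\le 2^{N^\beta}. \qquad ∎
$$

Thus membership queries, which make DFAs learnable, do not move the threshold for regexes or NFAs at all.

The proof also shows which operator is missing. Take $\theta=1/8$ and $\kappa=2N+1$, and write the majority as a monotone formula of polynomial size [Valiant, 1984]. Then $\mathcal C_{N,c}$ is learned with polynomially many equivalence queries whose hypotheses are polynomial-size regexes *with intersection*. This learner is not claimed to run in polynomial time.

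### RQ3: Limits of Hard-Negative Mining

Call a synthesizer *concise* if its output regex costs at most a fixed polynomial in the least cost of any regex consistent with the sample.

**Theorem 4.** *For every $\alpha\in(0,1)$ there is a constant $c$ such that, for every positive integer $C$ and all large $N$, some regex $T$ with $L(T)\subseteq\Sigma^N$ has the following properties.*

1. *$c_E(T)\le N^C+N$, and every equivalent regex costs more than $N^C$.*
2. *For any set of at most $2^{N^\alpha}$ words outside $L(T)$, some regex of cost at most $N^c$ rejects them all and accepts all of $L(T)$.*

*Consequently, every concise synthesizer has targets of cost $N^{O(1)}$ on which it is wrong for every sample with at most $2^{N^\alpha}$ negative examples.*

*Proof.* Apply Theorem 1 with $\beta=(1-\alpha)/2$, and let $c_0$ be its constant. Starting from the empty set, add the words of $L_N$ in lexicographic order. Each word raises the minimum regex cost by at most $N$, and the final cost exceeds $N^C$. Stop at the first word $w_0$ after which the cost exceeds $N^C$. Let $T$ be a cheapest regex for $L_N\cap\{w:w\le w_0\}$. This proves part 1.

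Given the negative examples, choose an $R$ from Theorem 1 that agrees with $L_N$ on them. Then $L(R)\cap\{w:w\le w_0\}$ contains $L(T)$ and none of the examples. We bound the cost of this language.

Remove the subexpressions of $R$ that describe the empty set. Since $L(R)\subseteq\Sigma^N$, a top-down induction shows that each remaining subexpression matches words of one length, starting at one position. To impose a prefix, it is therefore enough to replace each conflicting symbol by $\emptyset$. The condition $w\le w_0$ is a union of at most $N+1$ prefix conditions. The cost is thus at most $(N+1)N^{c_0}$, which proves part 2 with $c=c_0+2$.

Finally, choose $C$ so that the synthesizer's polynomial is at most $N^C$ on all arguments up to $N^c$. By part 2 its output costs at most $N^C$, and by part 1 that output is wrong. ∎

### Limitations and Future Work

Our bounds are worst-case bounds for exact identification. They are compatible with good accuracy on test data drawn from the training distribution, where concise consistent hypotheses do generalize [Blumer et al., 1987]. The hard targets are artificial, and we make no claim about any benchmark.

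The threshold is tight in the word length $N$. Our constant $c$ grows as $\alpha+\beta$ approaches $1$, so in terms of the target cost $s$ we obtain $2^{s^{\Omega(1)}}$ queries. Whether $2^{\Omega(s)}$ queries are necessary remains open.

## 5 Conclusions

Exact regex synthesis faces an information barrier as well as a computational one. Neither interaction nor an ideal choice of examples brings a concise synthesizer to every target with polynomially many examples. This is already true for targets built from union and concatenation. For queries, we located the barrier exactly at $\alpha+\beta=1$. Allowing intersection in the hypotheses removes it, which suggests studying intersection as a third operator in recursive synthesis.

## A Forbidden Pairs in Large Products

We use the following form of Gaussian concentration.

**Fact 2** [Maurey, 1991]. *Let $\mu$ be the standard Gaussian measure on a Euclidean space. Measurable sets $X,Y$ at distance $d$ satisfy $\mu(X)\mu(Y)\le e^{-d^2/4}$.*

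**Lemma 4.** *If $X,Y\subseteq\mathbb Z_q^{kn}$ have density at least $2^{-\Delta}$, then $\|x-y\|^2\le\rho$ for some $x\in X$ and $y\in Y$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. The map given by $\varphi(g)_i=\lfloor q\,\Phi(g_i)\rfloor$ sends Gaussian measure on $\mathbb R^{kn}$ to the uniform distribution on $\mathbb Z_q^{kn}$. By Fact 2, the squared distance between $\varphi^{-1}(X)$ and $\varphi^{-1}(Y)$ is at most $8\Delta\ln2<2\pi\Delta$. Choose points $g,g'$ of these sets within distance $\sqrt{2\pi\Delta}$.

The function $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, and rounding changes each coordinate difference by less than $1$. Therefore

$$
\|\varphi(g)-\varphi(g')\|\le q\sqrt\Delta+\sqrt{kn}\le 2q\sqrt\Delta=\sqrt\rho. \qquad ∎
$$

*Proof of Lemma 1.* For a uniform pair of records, $z=x-y$ is uniform. Each $z_i$ is at distance at least $q/8$ from both $0$ and $q/2$ with probability at least $1/2$, independently. So with probability at least $1/2$, this holds for at least $n/2$ coordinates of $I_1$. In that case, for every $\ell$,

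$$
\|x+\sigma_\ell-y\|^2\ge nq^2/128>8q^2\Delta=2\rho,
$$

because $\Delta=o(n)$. By (2), the pair is allowed.

Now let $A$ and $B$ have density at least $2^{2-\Delta}$. Write $A_x=\{u:(x,u)\in A\}$, and let $X$ consist of those $x$ for which $A_x$ has density at least $2^{1-\Delta}$. The other $x$ contribute at most $2^{1-\Delta}$ to the density of $A$. Hence $X$ has density at least $2^{1-\Delta}$. Put

$$
X_\ell=\{x\in X:\ |E_\ell(A_x)|>2^{P-1}\}.
$$

Fix $x\in X$. Since $\Delta\le m/2$, Fact 1 applies to a uniform $u\in A_x$. If $x\notin X_\ell$, then $E_\ell(u)$ is at statistical distance at least $1/2$ from uniform. The average of this distance over $\ell$ is at most $1/10$. So $x\in X_\ell$ for at least $4/5$ of the addresses, and the average of $|X_\ell|/|X|$ over $\ell$ is at least $4/5$.

Define $B_y$, $Y$ and $Y_\ell$ in the same way from $B$. Some $\ell$ satisfies

$$
|X_\ell|/|X|+|Y_\ell|/|Y|\ge 8/5 .
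$$

Both terms then exceed $1/2$, so $X_\ell$ and $Y_\ell$ have density at least $2^{-\Delta}$. Lemma 4, applied to $X_\ell+\sigma_\ell$ and $Y_\ell$, gives $x\in X_\ell$ and $y\in Y_\ell$ with $\|x+\sigma_\ell-y\|^2\le\rho<2^b$.

The partial sums prescribed by (1) therefore fit in $b$ bits each. Let $\xi\in\mathbb F_2^P$ list them, padded with zeros. The sets $E_\ell(A_x)$ and $\xi\oplus E_\ell(B_y)$ each contain more than half of $\mathbb F_2^P$, so they intersect. This gives $u\in A_x$ and $v\in B_y$ with $E_\ell(u)\oplus E_\ell(v)=\xi$. Cell $\ell$ of the pair $((x,u),(y,v))\in A\times B$ is valid. ∎

## B Size of Exact Hypotheses

*Proof of Lemma 2.* By standard conversions, a hypothesis of size $h$ has the same nonempty words as some grammar in Chomsky normal form with $G=O(h+1)$ nonterminals. Suppose that it agrees with $L_N$ on $\Sigma^N$.

Let $W$ consist of the words $\langle a_1\rangle\langle a_2\rangle\langle a_3\rangle\langle a_4\rangle0^{N-4\Lambda}$ in which $(a_1,a_3)$ and $(a_2,a_4)$ are allowed. The encoding is injective, so $W\subseteq L_N$. By Lemma 1, $|W|\ge|\mathcal A|^4/4$.

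Fix a parse tree for each word of $W$. Choose a lowest node whose span contains a whole block, say block $j$. Since $\Lambda\ge2$, this node has two children. Neither child contains a whole block, so the boundary between them lies strictly inside block $j$. If the span met block $j-2$, the left child would contain block $j-1$. If it met block $j+2$, the right child would contain block $j+1$. Hence the span is disjoint from the partner block $j'$, the one with $|j-j'|=2$.

Classify the words of $W$ by the chosen node's nonterminal, its span, and $j$. There are at most $4GN^2$ classes, so some class $W'$ has at least $|\mathcal A|^4/(16GN^2)$ words. Let $A$ and $B$ be the sets of records that words of $W'$ carry in blocks $\min(j,j')$ and $\max(j,j')$, respectively. Each has density at least $1/(16GN^2)$.

Take any $w,w'\in W'$, and replace the chosen subtree of $w'$ by that of $w$. The result is a generated word of length $N$, so it is not bad. Its block $j$ comes from $w$, and its block $j'$ comes from $w'$. A forbidden pair in these two blocks would make the word bad, whatever the other blocks contain. Thus $A\times B$ contains no forbidden pair.

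Lemma 1 now gives $1/(16GN^2)<2^{2-\Delta}$. So $G>2^{2N^\beta}/(64N^2)$, which implies $h>2^{N^\beta}$ for large $N$. ∎

## C Construction of the Random Regex

### C.1 Recovering the Address

Define $f:\mathbb Z_q\to\mathbb Z$ by $f(z)=|z|-q/4$. Then

$$
|f(z)|\le q/4,\qquad f(z+q/2)=-f(z),\qquad |f(z)-f(z')|\le|z-z'|.
$$

In particular, $f$ has mean zero. For $r,x\in\mathbb Z_q^{kn}$, put

$$
S_j^r(x)=\sum_{i\in I_j}f(x_i+r_i),\qquad \tau=q\sqrt n/32 .
$$

Let $\mathrm{sg}^r(x)\in\{0,1\}^k$ have $j$th bit $1$ exactly when $S_j^r(x)<0$. Call $r$ *decisive* for $x$ if $|S_j^r(x)|\ge\tau$ for every $j$.

**Lemma 5.** *Let $r$ be uniform in $\mathbb Z_q^{kn}$.*

1. *For every $x$, the vector $r$ is decisive for $x$ with probability at least $8^{-k}$.*
2. *Suppose $\|x+\sigma_\ell-y\|^2\le2\rho$. The probability that $r$ is decisive for $x$ and $\mathrm{sg}^r(x)\oplus\mathrm{sg}^r(y)\ne\ell$ is at most $2k\exp(-n/(2^{14}\Delta))$.*

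*Proof.* For part 1, let $\nu=\mathbb E f^2$. At least half of the residues have $|f|\ge q/8$, so $\nu\ge q^2/128$. Hence $\mathbb Ef^4\le(q^2/16)\nu\le8\nu^2$. The sum $S=S_j^r(x)$ has $n$ independent terms of mean zero, so

$$
\mathbb ES^2=n\nu,\qquad \mathbb ES^4\le 8n\nu^2+3n^2\nu^2\le4n^2\nu^2 .
$$

The Paley–Zygmund inequality gives $\Pr[S^2\ge n\nu/4]\ge(3/4)^2/4>1/8$. Also $n\nu/4\ge\tau^2$. The $k$ groups are independent, which proves part 1.

For part 2, put $y'=y-\sigma_\ell$, so that $S_j^r(y')=(-1)^{\ell_j}S_j^r(y)$. The difference $S_j^r(x)-S_j^r(y')$ is a sum of independent terms of mean zero. Term $i$ has absolute value at most $|x_i-y_i'|$, and the squares of these bounds sum to at most $2\rho$. Hoeffding's inequality gives

$$
\Pr\bigl[\,|S_j^r(x)-S_j^r(y')|\ge\tau\,\bigr]\le2\exp\Bigl(-\frac{\tau^2}{4\rho}\Bigr)=2\exp\Bigl(-\frac{n}{2^{14}\Delta}\Bigr).
$$

Suppose that $r$ is decisive for $x$ and none of these $k$ events occurs. Then each $S_j^r(y')$ is nonzero and has the sign of $S_j^r(x)$. It follows that $\mathrm{sg}^r(x)\oplus\mathrm{sg}^r(y)=\ell$. ∎

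Draw a list $\mathbf r$ of $K=8^kn^2=n^{O(1)}$ independent uniform vectors. Call the list *complete* if it contains a decisive vector for every $x$. By Lemma 5, it is incomplete with probability at most $q^{kn}e^{-n^2}\le1/2$. From now on, condition on completeness.

Say that $\mathbf r$ *accepts* the pair $((x,u),(y,v))$ if some $r$ in the list is decisive for $x$ and cell $\mathrm{sg}^r(x)\oplus\mathrm{sg}^r(y)$ is invalid.

Every allowed pair is accepted, since the list is complete and all cells of the pair are invalid. A forbidden pair has a valid cell $\ell$. It is accepted only if some decisive vector produces an address other than $\ell$. By (2), Lemma 5 and a union bound, with a factor $2$ for the conditioning,

$$
\Pr[\mathbf r\text{ accepts a given forbidden pair}]\le4kK\exp\Bigl(-\frac n{2^{14}\Delta}\Bigr)\le2^{-2N^\alpha}. \tag{3}
$$

The last step uses $n/\Delta=\Omega(N^{\gamma-\beta})$ and $\gamma-\beta>\alpha$.

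### C.2 Evaluating Sums with Union and Concatenation

A record $a$ has $D=kn+m=O(n^{1+\delta})$ fields $a_1,\dots,a_D$, each of at most $\log D$ bits. A *sum test* is a condition $\sum_i g_i(a_i)\in Z$, where $Z\subseteq\mathbb Z$ and each $g_i$ takes integer values in $[-D,D]$.

**Lemma 6.** *There is an encoding $\mathrm{enc}(a)$, of length $O(D^{1+\delta}\log^2D)$, that lists the fields of $a$ in a fixed order with repetitions, each at least once, and has the following property. Every sum test has a star-free regex of cost $D^{O(1)}$ that matches only words of this length and accepts $\mathrm{enc}(a)$ exactly when $a$ passes the test.*

*Proof.* Add $D$ to each $g_i$ and shift $Z$ accordingly. The sum then lies in $[0,2D^2]$, so it suffices to compute it modulo $2^Q$, where $Q=\lceil\log(2D^2+1)\rceil$. Fix a constant $\omega\ge3$ such that $d=2^\omega-1$ satisfies $\log d/\log(d/\omega)\le1+\delta$.

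Any $d$ numbers of $Q$ bits can be replaced by $\omega$ numbers with the same sum modulo $2^Q$. For each column $i$, count its ones. Place bit $j$ of the count in column $i+j$ of output $j$, for $0\le j<\omega$, and discard overflow. Each output bit depends on at most $d$ input bits.

Apply this step in rounds to groups of $d$ numbers, padding the last group with zeros. After $t$ rounds, at most $(\omega/d)^tD+2\omega$ numbers remain. For $t=\lceil\log D/\log(d/\omega)\rceil$, this is at most $2\omega+1$. The test is a function of the bits of these numbers.

Unfold the computation into a tree, absorbing constants into the gates. The root has at most $F=(2\omega+1)Q=O(\log D)$ children. Below it are at most $t$ levels of gates with at most $d$ children each. Each leaf computes one bit of some $g_i(a_i)$. There are at most $Fd^t=O(D^{1+\delta}\log D)$ leaves. The shape of the tree and the field read by each leaf do not depend on the test. Let $\mathrm{enc}(a)$ list the fields at the leaves from left to right, followed by one more copy of every field.

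For every node and each value in $\{0,1\}$, we build a regex for the strings that give the node this value when written under its leaves. At a leaf, take the union of the appropriate field values, at cost at most $D\log D$. At a gate, take the union, over all tuples of child values that produce the required value, of the concatenation of the children's regexes.

The maximum cost grows by a factor of at most $d2^d$ at each of the $t=O(\log D)$ levels, and by at most $F2^F$ at the root. The total is $D^{O(1)}$. Finally, append one wildcard $(0|1)$ for each bit of the extra copy. ∎

Put $J=k+2b+1=O(\log n)$ and define $\langle a\rangle=\mathrm{enc}(a)^J$. Its length is $\Lambda=O(n^{(1+\delta)^2}\log^3n)$, which is at most $N/4$ by the choice of $\delta$. A conjunction of at most $J$ sum tests is evaluated on $\langle a\rangle$ by concatenating their regexes, padded with tests that always hold.

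### C.3 Assembling the Regex

*Proof of Lemma 3.* We first write the set of pairs accepted by $\mathbf r$ as a union of polynomially many products. A *witness* specifies:

- a vector $r$ in the list and two sign vectors $\zeta,\zeta'\in\{0,1\}^k$, which determine $\ell=\zeta\oplus\zeta'$;
- an index $i\le kn$ and values for $x_i$ and $y_i$;
- values for the at most $2b$ bits of $E_\ell(u)$ in the positions of $p_{i-1}$ and $p_i$, and for the same bits of $E_\ell(v)$.

We keep only the witnesses whose values violate equation $i$ of (1). There are at most $K\cdot4^k\cdot kn\cdot q^2\cdot2^{4b}=n^{O(1)}$ of them.

A pair is accepted exactly when, for some witness, both of the following hold:

- $r$ is decisive for $x$, $\mathrm{sg}^r(x)=\zeta$, and $(x,u)$ has the specified values;
- $\mathrm{sg}^r(y)=\zeta'$, and $(y,v)$ has the specified values.

Each of these conditions is a conjunction of at most $J$ sum tests on one record. There are $k$ tests on the sums $S_j^r$, one test on a single field, and at most $2b$ tests on output bits of $E_\ell$. The last ones are parities, because $E_\ell$ is linear. By Appendix C.2, each witness $e$ gives star-free regexes $A_e$ and $B_e$ of cost $N^{O(1)}$. They match only words of length $\Lambda$, and they decide the two conditions on encodings.

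Since $q$ is a power of two, every bit pattern is a legal field value. So a word of length $\Lambda$ fails to be an encoding exactly when two positions that should hold the same bit differ. These words have a star-free regex $M$ of cost $O(\Lambda^3)$, a union of wildcard patterns. Add $(M,\Sigma^\Lambda)$ and $(\Sigma^\Lambda,M)$ to the list of pairs $(A_e,B_e)$.

A pair of blocks now lies in some $L(A_e)\times L(B_e)$ exactly when one block is not an encoding, or the two blocks encode a pair accepted by $\mathbf r$. Define

$$
R=\bigcup_{e,e'}A_e\,A_{e'}\,B_e\,B_{e'}\;\Sigma^{N-4\Lambda}.
$$

This regex is star-free, has cost $N^{O(1)}$, and matches only words of length $N$. It accepts all of $L_N$, because $\mathbf r$ accepts every allowed pair. It accepts a bad word only if $\mathbf r$ accepts the forbidden pair that makes the word bad. By (3), this has probability at most $2^{-2N^\alpha}$. ∎
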